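# How Many Translations and Dilations of One Function Are Needed to Approximate a Compact Set in $L^p(R^n)$?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<\infty$. We seek the least $N$ such that, for one fixed $g\in L^p(R^n)$, spans of $N$ functions $g(Ax+b)$, $b\in R^n$, approximate every compact set as well as arbitrary $d$-dimensional subspaces do. If $A$ ranges over an infinite discrete group of diagonal matrices, such as the dyadic dilations, the answer is exactly $2d$. If $A$ ranges over all nonsingular diagonal matrices, it lies between $d+1$ and $\lceil 5d/3\rceil$, and for $n\ge2$ it is $(1+o(1))d$. The upper bounds hold for a generic $g$, and for some $g$ of class $C^\infty$. We apply them to networks approximating nonlinear operators.

**Key Words:** Translation and dilation, Kolmogorov width, Universal function, Operator, Neural network

**AMS Subject Classification:** 41A30, 41A46

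## 1 Introduction and Notations

Harasymiv [5] proved that the translations and diagonal dilations of any nonzero $g\in L^p(R^n)$, $1<p<\infty$, span a dense subspace. Jiang and Guo [6, Theorem 2.6] deduced that a compact set $V$ can be approximated uniformly by sums

$$\sum_{i=1}^N c_i(f)\,g(A_ix+b_i),\tag{1.1}$$

in which only the coefficients depend on $f\in V$. They built their operator networks on this result, which gives no estimate of $N$. The error of (1.1) is at least the $N$-th Kolmogorov width of $V$. How closely can one function $g$, chosen before $V$, approach this bound?

On bounded domains, special activation functions give universal networks of fixed size. This goes back to Maiorov and Pinkus [8]. Guliyev and Ismailov [4] need one neuron on an interval, and Cheng, Wang and Wang [2] recently found the least number of neurons on a cube. These constructions store data in separate parts of the graph of the activation, and the network sees only the part it needs. On the whole space every part contributes to the norm, so all unused parts must cancel. Whole-space results such as those of Bui and Laugesen [1] allow an unbounded number of terms. We know of no earlier answer to the question above, even for a single target function.

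Throughout, $1<p<\infty$ and $L^p=L^p(R^n)$ is real. Let $\mathcal A^n$ be the group of nonsingular diagonal matrices, and put

$$T_bf(x)=f(x-b),\qquad D_Af(x)=|\det A|^{-1/p}f(A^{-1}x).$$

These are isometries, and $D_AT_b=T_{Ab}D_A$. With scalar subscripts, $T_t$ and $D_a$ act on the first variable only. Given a closed subgroup $\mathcal B\subset\mathcal A^n$, let $G=\{T_bD_A:b\in R^n,\ A\in\mathcal B\}$. We call $\gamma g$, $\gamma\in G$, a *copy* of $g$. For compact $V\subset L^p$ set

$$w_d(V)=\inf_{\dim X\le d}\ \sup_{f\in V}\operatorname{dist}(f,X),\qquad 
E_N(V,g)=\inf_{\gamma_1,\dots,\gamma_N\in G}\ \sup_{f\in V}\operatorname{dist}(f,\operatorname{span}\{\gamma_ig\}).$$

Let $N_{\mathcal B}(d)$ be the least $N$ for which some $g$ satisfies $E_N(V,g)\le w_d(V)$ for all compact $V$. Our main results are

$$N_{\mathcal B}(d)=2d\quad(\mathcal B\text{ infinite and discrete}),\qquad 
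\lim_{d\to\infty}\frac{N_{\mathcal A^n}(d)}{d}=1\quad(n\ge2).$$

For $n=1$ we show that continuous dilations also improve on the factor $2$, but we do not determine the best factor. We give no bounds on the sizes of the coefficients or dilations.

The use of difference quotients and Baire category to produce universal functions comes from Marcinkiewicz [9]; see the survey [3]. The lower bound $2d$ uses Nazarov's form of Turán's lemma [10].

We say that a finite set *$\epsilon$-spans* $f$ if some linear combination of its elements is at distance less than $\epsilon$ from $f$. We often use the following *stability* property. Finitely many strict inequalities $\|f_j-\sum_i c_{ji}\gamma_ig\|<\epsilon$ survive every sufficiently small change of $g$. The permitted change depends only on the coefficients and the slack, since the $\gamma_i$ are isometries.

## 2 Approximating Functions with Discrete Dilations

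**Theorem 2.1** *Let $\mathcal B$ be an infinite discrete subgroup of $\mathcal A^n$. Then $N_{\mathcal B}(d)=2d$ for all $d\ge1$. More precisely:*

1. *There is a dense $G_\delta$ set of $g\in L^p$, containing a $C^\infty$ function, such that $E_{2d}(V,g)\le w_d(V)$ for all $d$ and all compact $V$.*
2. *For every $g\in L^p$ and $d\ge1$ there is a set $V$ of $d$ functions with $E_{2d-1}(V,g)>0=w_d(V)$.*

We prepare the proof with four lemmas. Call $(N,d)$ *admissible* if, for all $g,f_1,\dots,f_d\in L^p$ and $\epsilon>0$, there is an $h$ supported in $\{|x_1|\le1\}$, with $\|h\|_p<\epsilon$, such that some $N$ copies of $g+h$ together $\epsilon$-span every $f_j$. By stability, sums of admissible pairs are admissible.

**Lemma 2.2** *For any closed subgroup $\mathcal B$ there is a dense $G_\delta$ set of $g$, containing a $C^\infty$ function, such that $E_N(V,g)\le w_d(V)$ for all admissible $(N,d)$ and all compact $V$.*

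**Proof** Take an admissible pair, functions $f_1,\dots,f_d$ from a fixed countable dense set, and a rational $\epsilon>0$. The set of $g$ having $N$ copies that $\epsilon$-span every $f_j$ is open, dense and translation invariant. List these sets as $O_1,O_2,\dots$. Their intersection is a dense $G_\delta$.

By translation invariance and openness, we can successively choose arbitrarily small $h_l\in C_c^\infty$, supported in $\{|x_1-3l|\le1\}$, with $h_1+\dots+h_l\in O_l$. If the norms decrease fast enough, the locally finite sum $\sum h_l$ belongs to every $O_l$.

Let $g\in\bigcap O_l$, and choose a $d$-dimensional space $X$ approximating $V$ within $w_d(V)+\epsilon$. The nearest points in $X$ to elements of $V$ have bounded coordinates in a basis of $X$. Replacing this basis by sufficiently close elements of a span of $N$ copies adds less than $\epsilon$ to the error. ∎

**Lemma 2.3** *For $b\ne0$ the operator $T_b-I$ has dense range. If the first diagonal entry $a_1$ is unbounded on $\mathcal B$, then $(2,1)$ is admissible.*

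**Proof** The function $f-J^{-1}\sum_{r=1}^JT_b^rf$ lies in the range. For bounded $f$ of compact support, the average has norm $O(J^{1/p-1})$. This proves density.

Given $g$ and $f$, choose $W$ of compact support with $\|(T_1-I)W-f\|_p<\epsilon$, and fix a small $\alpha>0$. For $h=\alpha D_A^{-1}W$ we have

$$\alpha^{-1}(T_1-I)D_A(g+h)=(T_1-I)W+\alpha^{-1}D_A(T_{1/a_1}-I)g.$$

As $|a_1|\to\infty$, the last term tends to zero and the support of $h$ enters $\{|x_1|\le1\}$. ∎

**Lemma 2.4** *Given $d,N\ge1$, there is a nonempty open set $\Omega\subset(L^p)^d$ containing no tuple of the form*

$$F_j=\sum_{l=1}^m\mu_{jl}*u_l,\qquad j=1,\dots,d,\tag{2.1}$$

*with $m<d$. Here $u_l\in L^p$ and each $\mu_{jl}$ is a linear combination of at most $N$ point masses.*

**Proof** Put $K=d!N^d$. The Turán–Nazarov inequality [10] states that, for $\pi(t)=\sum_{j=1}^Kc_je^{i\lambda_jt}$ with real $\lambda_j$, an interval $J$, and a subset $S\subset J$ of positive measure,

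$$\sup_J|\pi|\le(C|J|/|S|)^{K-1}\sup_S|\pi|,$$

where $C$ is absolute. On at least half of any interval, $|\pi|^2$ is at most twice its mean there. Take that part as $S$, and apply the inequality in each variable in turn. For every cube $B$ and every combination $P$ of at most $K$ point masses, we obtain

$$|\hat P(\xi)|\le C_{K,B}\prod_{i=1}^n(1+|\xi_i|)^{K-1}\,\|\hat P\|_{L^2(B)}.\tag{2.2}$$

Write $[P]=\|\hat P\|_{L^2([0,1]^n)}$. We claim that each nonzero Schwartz function $\varphi$ with $\hat\varphi$ of compact support satisfies

$$\|P*\varphi\|_r\le C[P]\quad(1\le r\le\infty),\qquad \|P*\varphi\|_p\ge c[P],\tag{2.3}$$

with $c,C>0$ independent of $P$.

Choose $\psi\in C_c^\infty$ with $\hat\psi\ne0$ on $\operatorname{supp}\hat\varphi$. By (2.2) and Fourier inversion, $\|P*\psi\|_\infty\le C[P]$. The support of $P*\psi$ has measure at most $K|\operatorname{supp}\psi|$, and $\varphi=\psi*\chi$ with $\chi$ a Schwartz function. This gives the upper bounds. Applying (2.2) to a cube on which $|\hat\varphi|$ is bounded below gives $\|P*\varphi\|_2\ge c[P]$. The lower bound now follows from $\|\cdot\|_2^2\le\|\cdot\|_p\|\cdot\|_{p'}$.

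Fix nonzero real Schwartz functions $\varphi_1,\dots,\varphi_d$ whose Fourier transforms have disjoint compact supports. Suppose (2.1) holds with $m<d$. Finitely supported measures on $R^n$ form an integral domain under convolution, and the matrix $(\mu_{jl})$ has rank less than $d$. Cramer's rule therefore gives measures $P_j$, not all zero, with

$$\sum_jP_j*F_j=0.$$

Each $P_j$ is zero or, up to sign, a minor of the matrix (the empty minor being $\delta_0$). So it has at most $K$ point masses. Normalize so that $\max_j[P_j]=[P_l]=1$. Since $\varphi_l*\varphi_j=0$ for $j\ne l$, (2.3) yields

$$c\le\|P_l*\varphi_l*\varphi_l\|_p=\Big\|\sum_jP_j*\varphi_l*(\varphi_j-F_j)\Big\|_p\le C\sum_j\|\varphi_j-F_j\|_p.$$

A small neighbourhood of $(\varphi_1,\dots,\varphi_d)$ is thus the required set. ∎

Let $\Sigma_g$ denote the algebraic span of all copies of $g$. Its sum with any finite-dimensional space is $\sigma$-compact, hence meagre in $L^p$. Choosing functions one at a time, we see that the $d$-tuples linearly independent modulo $\Sigma_g$ are dense in $(L^p)^d$.

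**Lemma 2.5** *Let $\mathcal B$ be closed, $g\ne0$, and $f_1,\dots,f_d$ linearly independent modulo $\Sigma_g$. If $E_N(\{f_1,\dots,f_d\},g)=0$, then $N\ge d+1$. If moreover $\mathcal B$ is discrete, then $(f_j)$ is a limit of tuples (2.1) with $m\le N-d$.*

**Proof** If $\gamma=T_bD_A$ leaves every compact subset of $G$, then $\gamma g\to0$ weakly. It suffices to check this on indicators of two cubes. Their pairing is at most $C\prod_i|a_i|^{-1/p}\min(1,|a_i|)$, and it vanishes for large $b$ when $A$ stays in a compact set.

Choose $F_j^\nu\in\operatorname{span}\{\gamma_1^\nu g,\dots,\gamma_N^\nu g\}$ with $F_j^\nu\to f_j$. After passing to a subsequence, each of the sequences $\gamma_i^\nu$ and $(\gamma_i^\nu)^{-1}\gamma_l^\nu$ either converges in $G$ or leaves every compact set. Call $i$ and $l$ equivalent if the latter sequence converges.

In each class $C$ fix an index $i_C$, and put $\sigma_i=\lim(\gamma_{i_C}^\nu)^{-1}\gamma_i^\nu$ for $i\in C$. From the functions $\sigma_ig$, $i\in C$, select a basis of their span. Let $\mathcal I$ be the set of all selected indices, and $m=|\mathcal I|\ge1$.

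For large $\nu$, the $m+d$ functions $\gamma_i^\nu g$ $(i\in\mathcal I)$ and $F_j^\nu$ are linearly independent. Otherwise, along a subsequence,

$$\sum_{i\in\mathcal I}c_i^\nu\gamma_i^\nu g+\sum_je_j^\nu F_j^\nu=0,\qquad(c^\nu,e^\nu)\to(c,e)\ne0.$$

A weak limit gives $\sum e_jf_j\in\Sigma_g$, so $e=0$. Applying $(\gamma_{i_C}^\nu)^{-1}$ before taking the weak limit then gives $\sum_{i\in\mathcal I\cap C}c_i\sigma_ig=0$ for each $C$. Hence $c=0$, a contradiction. Thus $m+d\le N$.

If $\mathcal B$ is discrete, then $\gamma_i^\nu$ and $\gamma_{i_C}^\nu\sigma_i$ eventually have the same matrix, so $\gamma_i^\nu=T_{b_i^\nu}\gamma_{i_C}^\nu\sigma_i$. Writing $\sigma_ig=\sum_{l\in\mathcal I\cap C}c_{il}\sigma_lg$, we get

$$\gamma_i^\nu g=\sum_{l\in\mathcal I\cap C}c_{il}\,T_{b_i^\nu-b_l^\nu}\gamma_l^\nu g.$$

Hence $(F_j^\nu)$ has the form (2.1) with $u_l=\gamma_l^\nu g$, $l\in\mathcal I$. ∎

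**Proof of Theorem 2.1** Some diagonal entry is unbounded on $\mathcal B$, and we may assume that it is the first. Lemmas 2.2 and 2.3 give part 1.

Part 2 is trivial for $g=0$. Otherwise put $N=2d-1$, and choose $(f_j)\in\Omega$ linearly independent modulo $\Sigma_g$. If $E_N(\{f_j\},g)=0$, Lemma 2.5 gives tuples (2.1) in $\Omega$ with $m\le d-1$. This contradicts Lemma 2.4. ∎

## 3 Approximating Functions with All Diagonal Dilations

In this section $\mathcal B=\mathcal A^n$, which is the setting of [5] and [6].

**Theorem 3.1** *For all $n,d\ge1$,*

$$d+1\le N_{\mathcal A^n}(d)\le\lceil5d/3\rceil.\tag{3.1}$$

*If $n\ge2$, then for every integer $k\ge2$,*

$$N_{\mathcal A^n}(d)\le(1+10/k)\,d+2k^{3k^2},\tag{3.2}$$

*and consequently $N_{\mathcal A^n}(d)=d+O\big(d\sqrt{\log\log d/\log d}\,\big)$. The upper bounds are achieved, for all $d$ at once, by every $g$ in a dense $G_\delta$ set containing a $C^\infty$ function.*

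The first lemma shows where the saving comes from. Two pairs of copies produce two targets, and a difference between the pairs cancels the unwanted part of a fifth copy.

**Lemma 3.2** *The pair $(5,3)$ is admissible.*

**Proof** We may assume that $f_3$ has compact support. For compactly supported $W_0,W_1,W_2$ and $0<\alpha_i<1$, define $h$ by

$$u:=D_{\lambda^3}(g+h)=D_{\lambda^3}g+\alpha_3D_{\lambda^2}f_3+\alpha_0D_\lambda W_0+\alpha_2W_2+\alpha_1T_\lambda W_1.$$

As $\lambda\to\infty$, the support of $h$ enters $\{|x_1|\le1\}$, and in $L^p$

$$\begin{aligned}
T_{-\lambda}(D_{1+1/\lambda}-I)u&=\alpha_1(T_1-I)W_1+o(1),\\
(T_1-I)u&=\alpha_2(T_1-I)W_2+O(\alpha_1)+o(1),\\
D_{\lambda^{-2}}u-\alpha_0^{-1}(T_{-\lambda}-I)u&=\alpha_3f_3+D_\lambda\big(g-(T_{-1}-I)W_0\big)+O\Big(\alpha_0+\frac{\alpha_1+\alpha_2}{\alpha_0}\Big)+o(1).
\end{aligned}$$

The constants in $O(\cdot)$ depend only on the $W_i$, and the left sides involve five copies of $g+h$.

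Choose $W_1,W_2$ with $(T_1-I)W_i$ close to $f_i$, and take $\alpha_3$ small. Next choose $W_0$ with $\|g-(T_{-1}-I)W_0\|_p<\alpha_3\epsilon/2$. Finally choose $\alpha_0,\alpha_2,\alpha_1,1/\lambda$ sufficiently small, in this order. ∎

To prove (3.2) we repeat this saving many times. Lemma 3.3 allows many generating functions, and Lemma 3.4 packs them into one. In both, the combinations spent on cancellation are recovered as differences of the new copies and used again, with a loss of only a fraction $1/k$.

**Lemma 3.3** *For each $k\ge2$ there is an integer $q$, $1\le q\le k^{2k}$, with the following property. Given $f_1,\dots,f_{kq}\in L^p$ and $\epsilon>0$, there is a constant $C$ such that for every $\delta>0$ one can find*

- *functions $u_1,\dots,u_q$ of norm at most $C$, and functions $v_1,\dots,v_{2q}\in L^p$;*
- *operators $\gamma_{ci}=T_{t_{ci}}D_{a_{ci}}$ with $|a_{ci}-1|<\delta$, for $c\le q$ and $i\le k$,*

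*such that each $f_j$ is within $\epsilon$ of a combination of the $\gamma_{ci}u_c$ and the $v_l$ whose coefficients have absolute sum at most $C$.*

**Proof** Let $\mathcal H_K$ be the space of finitely supported maps $U:R\to(L^p)^K$. Its norm is the sum of the $L^p$ norms of all components of all values. Define isometries

$$(\tau_tU)(y)=U(y-t),\qquad(\Lambda_\theta U)(y)=T_{\theta y}U(y).$$

Then $\Lambda_\theta U\to U$ as $\theta\to0$, and $\Lambda_{1/y}\tau_y=\tau_yT_1\Lambda_{1/y}$, where $T_1$ acts on the values. Hence, for fixed $W,X\in\mathcal H_K$ and $\alpha>0$,

$$\alpha^{-1}(\Lambda_{1/y}-I)(W+\alpha\tau_yX)=\tau_y(T_1-I)X+o(1)\qquad(y\to\infty).$$

Apply this repeatedly, using Lemma 2.3 and stability. For any finite list of $V_j\in\mathcal H_K$ and $\epsilon>0$, we obtain one $W$ and numbers $\alpha_j,\theta_j,y_j$ such that

$$\|\alpha_j^{-1}(\Lambda_{\theta_j}-I)W-\tau_{y_j}V_j\|<\epsilon\quad\text{for all }j.\tag{3.3}$$

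A *$(q,r)$-system* consists of $k$ images of each of $q$ elements under operators $\tau_t\Lambda_\theta$, together with $r$ arbitrary elements. Consider the following statement.

> $\mathbf P(q,r,d,s)$: Given $K$, $\epsilon>0$, $d$ *fixed* targets and $s$ *movable* targets in $\mathcal H_K$, some $(q,r)$-system $\epsilon$-spans each fixed target and some shift $\tau_tV$ of each movable target $V$.

The shift may depend on the target. Clearly $\mathbf P(0,1,0,1)$ holds. We show that

$$\mathbf P(q,r,d,s)\ \Longrightarrow\ \mathbf P\big(k^2q+ks,\ k^2r,\ k^2(d+s),\ k(k-1)s\big).\tag{3.4}$$

Label the movable targets $V_{lic}$, where $l\le s$, $i\le k$, $c<k$. Label $k^2s$ of the fixed targets $V'_{lic}$, where now $c\le k$. Divide the other fixed targets into $k$ batches of size $kd$.

For each $l$, apply (3.3) to the $V_{lic}$ to obtain $W_l$. Put $U_{l1}=\dots=U_{lk}=W_l$ and $\theta_{lik}=0$. Then

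$$\|\alpha_{lic}^{-1}(\Lambda_{\theta_{lic}}U_{lc}-U_{lk})-\tau_{y_{lic}}V_{lic}\|<\epsilon\qquad(c<k).\tag{3.5}$$

We modify the $U_{lc}$ in rounds $i=1,\dots,k$. In round $i$, choose $0<\alpha<1$ so small that changing each $U_{lc}$ by at most $\alpha\|V'_{lic}\|$ preserves (3.5) and the inequalities of earlier rounds. Apply $\mathbf P(q,r,d,s)$ in $\mathcal H_{kK}=(\mathcal H_K)^k$ with accuracy $\alpha\epsilon$. As fixed targets take batch $i$, grouped into $d$ vectors. As movable targets take the $s$ vectors $(\Lambda_{\theta_{lic}}U_{lc})_{c\le k}$.

Taking components, we get $k$ systems in $\mathcal H_K$. They $\epsilon$-span batch $i$, and their span contains elements $Y_{lic}$ with

$$\|Y_{lic}-\Gamma_{lic}U_{lc}\|<\alpha\epsilon,\qquad\Gamma_{lic}=\tau_{t_{li}}\Lambda_{\theta_{lic}}.$$

Note that $t_{li}$ does not depend on $c$. Replace $U_{lc}$ by $U_{lc}+\alpha\Gamma_{lic}^{-1}V'_{lic}$. After this change,

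$$\|\alpha^{-1}(\Gamma_{lic}U_{lc}-Y_{lic})-V'_{lic}\|<\epsilon.$$

After the last round, take the $k^2$ systems so obtained, and add the $k$ images $\Gamma_{lic}U_{lc}$ of each of the $ks$ elements $U_{lc}$. All fixed targets are $\epsilon$-spanned. Applying $\tau_{t_{li}}$ to (3.5) shows that a multiple of $\Gamma_{lic}U_{lc}-\Gamma_{lik}U_{lk}$ is within $\epsilon$ of a shift of $V_{lic}$. This proves (3.4).

Starting from $(0,1,0,1)$, the step (3.4) preserves $d=kq$, increases $d/r$ by $s/r$, and multiplies $s/r$ by $1-1/k$. After $k$ steps,

$$r=k^{2k},\qquad d/r=\sum_{j=0}^{k-1}(1-1/k)^j\in[k/2,\,k].$$

Hence $q\le r\le2q$.

Finally, take $K=1$. Let the $j$-th fixed target equal $f_j$ at $y=0$ and vanish elsewhere, and let the movable targets be zero. Fix a system and approximating combinations. The contraction $J_\lambda U=\sum_yT_{\lambda y}U(y)$ from $\mathcal H_1$ to $L^p$ sends the fixed targets to the $f_j$. Moreover,

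$$\|T_{\lambda t}D_{1+\theta/\lambda}J_\lambda U-J_\lambda\tau_t\Lambda_\theta U\|_p\le\sum_y\|(D_{1+\theta/\lambda}-I)U(y)\|_p\to0\qquad(\lambda\to\infty).$$

So every sufficiently large $\lambda$ gives the required functions and operators. The coefficients and the bounds $\|J_\lambda U\|_p\le\|U\|$ do not depend on $\lambda$, so $C$ does not depend on $\delta$. ∎

**Lemma 3.4** *Let $n\ge2$ and $k\ge2$. There is an admissible pair $(N,d)$ with $1\le d\le k^{3k^2}$ and $N\le(1+10/k)d$.*

**Proof** We work with bounded families $F=(F_\lambda)_{\lambda\ge1}$ in $L^p$, under the seminorm

$$\|F\|=\limsup_{\lambda\to\infty}\|F_\lambda\|_p.$$

Functions are identified with constant families. A copy of $F$ is a family $(\gamma_\lambda F_\lambda)$ with $\gamma_\lambda\in G$. Coefficients of linear combinations never depend on $\lambda$, so stability remains valid.

For integers $m,e,s$, let $Z^{m,e}$ be dilation by $\operatorname{diag}(\lambda^m,\lambda^e,1,\dots,1)$, and let $S(s)$ be translation by $\lambda^s$ in $x_2$. A *block of type $(m,e)$* is a family $Z^{m,e}v$, with $v\in L^p$ fixed, translated in $x_2$ by any amount depending on $\lambda$. Let $\mathcal F$ be the space of finite sums of blocks. A phrase such as "$F$ has $m\ge1$" means that $F$ is written as a sum of blocks whose types all satisfy this condition. A *perturbation* is an element of $\mathcal F$ having $m\le-1$.

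We use four facts about $F\in\mathcal F$.

(a) $Z^{m,e}$ adds $(m,e)$ to the types, while $D_a$ and $S(s)$ preserve them. Also $\|D_aF-F\|\to0$ as $a\to1$, since $D_a$ commutes with dilations and with translations in $x_2$.

(b) If $F$ has $m\ge1$, then $\|T_tF-F\|=0$ for each fixed $t$. If $F$ has $e>s$, then $\|S(s)F-F\|=0$. Both follow from continuity of translation.

(c) If $F$ has $e<s$, then $\|(S(s)-I)W-F\|$ can be made arbitrarily small by some $W\in\mathcal F$ having the same types as $F$. Indeed, for each block $B$ of $F$ we have $\|J^{-1}\sum_{r=1}^JS(s)^rB\|=J^{1/p-1}\|B\|$, so the proof of Lemma 2.3 applies.

(d) Given $g\in\mathcal F$ and $\epsilon>0$, two copies of $g+h$ can be made to $\epsilon$-span $F$, with $h$ an arbitrarily small perturbation. To see this, take $s$ large and $W$ as in (c). Choose $Z=Z^{m,e}$ with exponents so large that $Z^{-1}W$ is a perturbation and $\|(S(s)-I)Zg\|=0$. For $h=\alpha Z^{-1}W$, the family $\alpha^{-1}(S(s)-I)Z(g+h)$ is at distance zero from $(S(s)-I)W$.

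Consider the following statement.

> $\mathbf Q(N,d,M)$: Given $g\in\mathcal F$, $f_1,\dots,f_d\in L^p$, $\epsilon>0$ and an integer $R\ge1$, there are a perturbation $h$ with $\|h\|<\epsilon$, $N$ copies of $g+h$, and $M$ *helpers* in $\mathcal F$ having $m\ge R$ and $e\le-R$, such that the copies and helpers together $\epsilon$-span every $f_j$.

By stability, valid triples may be added, and $\mathbf Q(0,0,1)$ is trivial. Take $q$ from Lemma 3.3 and write $L=qM$. We shall prove

$$\mathbf Q(N,d,M)\ \Longrightarrow\ \mathbf Q\big((k-1)qN+(k+6)L,\ (k-1)qd+kL,\ kL\big).\tag{3.6}$$

Fix the data $g,f_j,\epsilon,R$ for the right side. All perturbations below can be made arbitrarily small, and we keep the sum of their seminorms below $\epsilon$.

*Step 1: the first $(k-1)qd$ targets.* Put $s_1=-R$. For $i=1,\dots,k-1$ in turn, apply $\mathbf Q(qN,qd,L)$ to the current generator and a new batch of $qd$ targets, preserving the earlier approximations. Require the helpers $H_{ci}$, $c\le L$, to have $m\ge LR$ and $e<s_i$. Then choose $s_{i+1}<s_i$ so that they have $e>s_{i+1}$.

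Call the resulting generator $g_0$. Fix $\eta>0$ such that all these approximations survive when $g_0$ and the $H_{ci}$ are changed by less than $\eta$. Put $S_i=S(s_i)$ for $i<k$, and $S_k=I$.

*Step 2: producing the old helpers as differences.* By (c), choose $W_{ci}$, with the same types as $H_{ci}$, such that $\|(S_i-I)W_{ci}-H_{ci}\|<\eta/4$. Put $m_c=m_0-cR$. Here $m_0$ is so large that $m_L\ge1$, that $Z^{m_L,0}g_0$ has $m\ge1$, and that every $Z^{-m_L,0}W_{ci}$ is a perturbation. For $c=1,\dots,L$ define

$$Z_c=Z^{m_c,e_c},\qquad P_c=Z_cg_{c-1},\qquad Y_c=\sum_{i<k}\alpha_{ci}W_{ci},\qquad g_c=g_{c-1}+Z_c^{-1}Y_c,$$

where $e_0=0$ and $e_c\ge e_{c-1}+R$ is so large that $P_c$ has $e\ge0$.

We have $Z_cg_c=P_c+Y_c$. By (b), $S_i-I$ sends $P_c$, and each $W_{cj}$ with $j<i$, to a family of seminorm zero. Let the numbers $\alpha_{ci}>0$ decrease sufficiently fast in the lexicographic order of $(c,i)$. Then $\|g_L-g_0\|<\eta/2$ and

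$$\|\alpha_{ci}^{-1}(S_i-S_k)Z_cg_L-H_{ci}\|<\eta/2\qquad(i<k).\tag{3.7}$$

Both $P_c$ and $Z_cg_L$ have $m\ge1$, since $Z_cZ_{c'}^{-1}Y_{c'}$ has $m\ge LR+(c'-c)R\ge R$. By (a) and (b), there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that

$$\|(T_tD_a-I)S_iZ_cg_L\|\le\omega(\delta),\qquad\|T_tD_aS_iP_c-P_c\|\le\omega(\delta)\tag{3.8}$$

for all $c\le L$, $i\le k$, $t\in R$ and $|a-1|<\delta$.

*Step 3: the remaining $kL$ targets.* Divide them into $M$ batches of size $kq$, and apply Lemma 3.3 to each with accuracy $\epsilon/2$. We obtain a constant $C$ and then, for any $\delta$, functions $u_1,\dots,u_L,v_1,\dots,v_{2L}$ and operators $\gamma_{ci}=T_{t_{ci}}D_{a_{ci}}$. With $\beta_c>0$ to be chosen, put

$$g'=g_L+\sum_{c=1}^L\beta_cZ_c^{-1}u_c,\qquad X_{ci}=\gamma_{ci}S_iZ_cg'\quad(c\le L,\ i\le k).$$

The $X_{ci}$ are $kL$ copies of $g'$. By (3.7) and (3.8), for $i<k$,

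$$\|\alpha_{ci}^{-1}(X_{ci}-X_{ck})-H_{ci}\|<\frac\eta2+\frac2{\alpha_{ci}}\Big(\omega(\delta)+C\sum_{c'}\beta_{c'}\Big).\tag{3.9}$$

On the other hand,

$$Z_cg'=P_c+B_c+\beta_cu_c+\sum_{c'<c}\beta_{c'}Z_cZ_{c'}^{-1}u_{c'},\qquad
B_c=Y_c+\sum_{c'>c}Z_cZ_{c'}^{-1}(Y_{c'}+\beta_{c'}u_{c'}).$$

For $c'>c$ we have $m_c-m_{c'}\ge R$ and $e_c-e_{c'}\le-R$. Hence $B_c$ has $m\ge R$ and $e\le-R$, and we may take the $kL$ families $H'_{ci}=D_{a_{ci}}S_iB_c$ as the new helpers. By (b), $\|\gamma_{ci}S_iB_c-H'_{ci}\|=0$ and $\|S_iu_c-u_c\|=0$. Together with (3.8), this gives

$$\|\beta_c^{-1}(X_{ci}-H'_{ci}-P_c)-\gamma_{ci}u_c\|\le\frac1{\beta_c}\Big(\omega(\delta)+C\sum_{c'<c}\beta_{c'}\Big).\tag{3.10}$$

Since $C$ is independent of $\delta$, we can choose $\beta_L,\beta_{L-1},\dots,\beta_1$ and finally $\delta$, each sufficiently small, so that:

- $\|g'-g_L\|<\eta/2$;
- the right side of (3.9) is less than $\eta$;
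- the right side of (3.10) is less than $\epsilon/(2C)$.

By (3.9), combinations of the $X_{ci}$ now replace all the old helpers of Step 1. By (3.10), the remaining targets are $\epsilon$-spanned by the $X_{ci}$, the new helpers, and the $3L$ elements $P_c,v_l$ of $\mathcal F$. Keep these $3L$ elements fixed, and approximate them one at a time by (d), preserving all earlier inequalities. This costs $6L$ more copies and proves (3.6).

*Step 4: counting.* Start from $(0,0,1)$. The step (3.6) preserves $N=(1+6/k)d$ and replaces $d/M$ by $(1-1/k)d/M+1$. After $k$ steps,

$$M=(kq)^k,\qquad k/2\le d/M\le k,\qquad d\le k^{2k^2+k+1}\le k^{3k^2}.$$

Remove the last $M$ helpers by (d), at a cost of $2M\le4d/k$ copies.

Now take $g$ to be a constant family. The total perturbation has $m\le-1$, so its restriction to $\{|x_1|>1\}$ has seminorm zero and may be discarded. Fixing one sufficiently large $\lambda$ proves admissibility. ∎

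**Proof of Theorem 3.1** The lower bound follows from Lemma 2.5 and the remark preceding it. Adding copies of the pairs $(5,3)$ and $(2,1)$ shows that $(\lceil5d/3\rceil,d)$ is admissible.

For $n\ge2$, let $(N_0,d_0)$ be the pair of Lemma 3.4, and write $d=jd_0+r$ with $0\le r<d_0$. Then $(jN_0+2r,d)$ is admissible. Lemma 2.2 now gives the upper bounds in (3.1) and (3.2), together with the assertion about $g$.

For large $d$, take $k=\lfloor\frac12\sqrt{\log d/\log\log d}\rfloor$. Then $k^{3k^2}\le\sqrt d$, and the asymptotic formula follows. ∎

## 4 Approximating Functionals and Operators

We now bound the number of input integrals and output terms in networks like those of [6, Theorem 3.7]. Let $1<p_1,p_2<\infty$ and $1/p_1+1/q_1=1$. Fix a closed group of diagonal dilations on each of $R^{n_1}$ and $R^{n_2}$. Let $g_1\in L^{q_1}(R^{n_1})$ and $g_2\in L^{p_2}(R^{n_2})$ be given by Lemma 2.2, and let $(N_1,d_1)$ and $(N_2,d_2)$ be admissible in the respective spaces. Thus one may take $N_i=2d_i$ for an infinite discrete group, and $N_i=(1+o(1))d_i$ for the full diagonal group when $n_i\ge2$.

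For a compact set $V\subset L^{p_1}(R^{n_1})$ and a continuous map $\Phi:V\to L^{p_2}(R^{n_2})$, put

$$\rho_d(\Phi)=\inf_{\phi_1,\dots,\phi_d\in L^{q_1}}\ \sup\Big\{\|\Phi u-\Phi v\|_{p_2}:\ u,v\in V,\ \int(u-v)\phi_j=0\text{ for all }j\Big\}.$$

This is the uncertainty in $\Phi u$ left by the best $d$ linear measurements of $u$.

**Theorem 4.1** *Under these assumptions, let $\sigma\in C(R)$ not be a polynomial. For every $\epsilon>0$ there is a network*

$$\mathcal Nu(x)=\sum_{i=1}^{N_2}\sum_{l=1}^{L}c_{il}\,\sigma\big(\omega_l\cdot z(u)+\theta_l\big)\,g_2(A_ix+b_i),\qquad z(u)=\Big(\int u(y)\,g_1(A'_jy+b'_j)\,dy\Big)_{j=1}^{N_1},$$

*with $L$ finite and the matrices in the given groups, such that*

$$\sup_{u\in V}\|\Phi u-\mathcal Nu\|_{p_2}<w_{d_2}(\Phi(V))+\rho_{d_1}(\Phi)+\epsilon.$$

**Proof** Write $w=w_{d_2}(\Phi(V))$ and $\rho=\rho_{d_1}(\Phi)$. Choose $\phi_j$ for which the supremum defining $\rho$ is less than $\rho+\epsilon/3$. By compactness of $V\times V$, we have $\|\Phi u-\Phi v\|_{p_2}<\rho+\epsilon/3$ whenever all the integrals $\int(u-v)\phi_j$ are sufficiently small. Approximate the $\phi_j$ closely from a span of $N_1$ copies of $g_1$. Since $V$ is bounded, we obtain a map $z$ and $\kappa>0$ such that, for $u,v\in V$,

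$$|z(u)-z(v)|<\kappa\ \Longrightarrow\ \|\Phi u-\Phi v\|_{p_2}<\rho+\epsilon/3.$$

Cover $z(V)$ by finitely many open balls of radius $\kappa$ with centres $z(v_s)$, and take a subordinate continuous partition of unity $\psi_s$ on $z(V)$. In one span of $N_2$ copies of $g_2$, choose $y_s$ with $\|\Phi v_s-y_s\|_{p_2}<w+\epsilon/3$. Then

$$\Big\|\Phi u-\sum_s\psi_s(z(u))\,y_s\Big\|_{p_2}<w+\rho+2\epsilon/3\qquad(u\in V).$$

By [7], the functions $\sigma(\omega\cdot z+\theta)$ span a dense subspace of $C(K)$ for every compact $K\subset R^{N_1}$. Replacing each $\psi_s$ by a sufficiently close element of this span completes the proof. ∎

The same proof, with the output functions omitted, approximates a continuous functional within $\rho_{d_1}+\epsilon$ from $N_1$ integrals.

The output counts are sharp in the following sense. For the identity map on a set $V$ of $d_2$ functions, both $w_{d_2}$ and $\rho_1$ vanish, while every network with $N$ output terms has error at least $E_N(V,g_2)$. By Theorems 2.1 and 3.1, no choice of $g_2$ makes Theorem 4.1 valid with $N_2<2d_2$ for discrete dilations, or with $N_2\le d_2$ for all diagonal dilations.
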